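# MuRE with Less: Capturing Path Rules with Inverses in Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Region-based knowledge graph embeddings make it possible to state exactly which rules a model has learned. Charpenay and Schockaert (2025) showed that MuRE regions can capture a set of closed path rules, without unintended consequences, whenever no entailed rule repeats a relation. For $m$ relations, their construction has $(m+1)^m$ coordinates, uses exponentially small constants, and does not cover inverse relations. We improve this result in all three respects. Our dimension is linear in the total length of the entailed rules, our parameters tolerate inverse-polynomial perturbations, and inverse relations are allowed, subject to a condition on their nesting. The dimension is optimal in the worst case up to a polylogarithmic factor. The nesting condition can be dropped for ExpressivE but not for MuRE, which separates the two models. Finally, we show that no coordinate-wise convex model admits such a result once a relation may occur twice in an entailed rule.

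## 1 Introduction

Knowledge graphs (KGs) store facts as triples, such as $(\textit{Ada}, \textit{born-in}, \textit{London})$. Missing triples can often be recovered with closed path rules, which infer a relation between two entities from a path that connects them. Such a path may follow edges in either direction:

$$\begin{aligned}
\textit{parent-of}(X,Y) \wedge \textit{born-in}(Y,Z) &\rightarrow \textit{lived-in}(X,Z)\\
\textit{parent-of}(Y,X) \wedge \textit{resides-in}(Y,Z) &\rightarrow \textit{lived-in}(X,Z)
\end{aligned}$$

A basic question about a KG embedding model is whether it can satisfy a given set of rules without also satisfying rules that do not follow from them.

Charpenay and Schockaert (2025, Proposition 2) gave a positive answer for the region-based form of MuRE (Balazevic et al., 2019), in which a relation is a band in each coordinate. They assume that entities lie in a box and that no entailed rule repeats a relation. Their result leaves three gaps. First, the construction has $(m+1)^m$ coordinates for $m$ relations, even if there is only one rule. Second, it uses constants that are exponentially small in $m$, and its authors point to these small constants as an obstacle to learning. Third, all edges must be followed forwards, which excludes the example above.

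In this paper, we address these gaps with a single construction. If the entailed rules have total length $N$, then $5N$ coordinates and $O(\log m)$ bits per parameter suffice, for a class of rule bases that allows inverse relations and strictly contains the earlier class (Proposition 1). For ExpressivE (Pavlovic and Sallinger, 2023), the same construction allows unrestricted use of inverses, including symmetry rules (Proposition 2).

We then show how little can be relaxed further. MuRE cannot handle unrestricted inverses (Proposition 3). Repeated relations cannot be allowed in any coordinate-wise convex model (Proposition 4). Finally, some rule bases need $\Omega(N/\log^3 N)$ coordinates (Proposition 5).

## 2 Related Work

The study of rules in region-based embeddings goes back to Gutiérrez-Basulto and Schockaert (2018), who considered arbitrary convex regions. Among the practical models, BoxE (Abboud et al., 2020) cannot express composition, while ExpressivE was shown to capture individual composition rules (Pavlovic and Sallinger, 2023). Bourgaux et al. (2024) compare the guarantees offered by such models.

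The closest results concern sets of closed path rules. Charpenay and Schockaert (2024) showed that octagon embeddings capture every rule base whose non-trivial consequences mention pairwise distinct relations. They named the absence of inverse relations as a limitation. Charpenay and Schockaert (2025) obtained the same class for MuRE, and left open whether octagons or parallelograms can capture rule bases that MuRE cannot. Propositions 2 and 3 settle this question for parallelograms. We take two ideas from the 2025 paper: bounding the entity domain, and detecting the order of relations through the interaction of slopes and offsets.

ReshufflE (Pavlovic et al., 2025) captures certain recursive rule bases, as well as bounded inference with arbitrary closed path rules, by comparing different coordinates with each other. Its authors argue that coordinate-wise comparison is what limits the earlier models, and Charpenay and Schockaert (2024) had already given a rule base with repeated relations that octagons cannot capture. Proposition 4 is a result of this kind, which places the boundary at two occurrences. Our positive results stay within the coordinate-wise setting.

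Our dimension lower bounds use two standard techniques: counting sign patterns of polynomials (Warren, 1968), and bounding rectangles for the inner product function (Kushilevitz and Nisan, 1997).

## 3 Regions and Rules

**Preliminaries** Let $\mathcal{R}$ be a set of $m$ relations. A *letter* is an element of $\Sigma=\{r,r^{-1} \mid r\in\mathcal{R}\}$, and a *word* is a non-empty sequence of letters. The inverse of $w=b_1\dots b_k$ is $w^{-1}=b_k^{-1}\dots b_1^{-1}$. For a letter $a$, we write $w\subseteq a$ for the closed path rule

$$b_1(X_0,X_1)\wedge\dots\wedge b_k(X_{k-1},X_k)\rightarrow a(X_0,X_k)$$

where $r^{-1}(X,Y)$ stands for $r(Y,X)$. A *rule base* $\mathcal{K}$ is a set of such rules. Since $w\subseteq a$ is equivalent to $w^{-1}\subseteq a^{-1}$, we may assume that their heads are in $\mathcal{R}$. Hierarchy, inversion and symmetry rules are the case $k=1$.

We write $L_a$ for the set of words $w$ such that $\mathcal{K}$ entails $w\subseteq a$, and $U_a$ for the set of letters that occur in these words. We always have $a\in L_a$. Two letters $a,b$ are *equivalent* if $L_a=L_b$.

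**Derivations** A word is *derivable* from $a$ if it arises from $a$ by repeatedly replacing the head of a rule by its body, or the inverse of the head by the inverse of the body. Consider the least model of $\mathcal{K}$ over a path labelled $w$. It shows that $w\in L_a$ iff some walk from the first to the last node of this path spells a word derivable from $a$. Any such walk, other than the path itself, crosses some edge in both directions. Hence, if no derivable word contains a letter together with its inverse, $L_a$ is the set of words derivable from $a$. This applies to all examples in this paper.

**Region-Based Embeddings** A *MuRE region* is a band

$$\{(x,y)\mid u^-\le \lambda y-x\le u^+\} \tag{1}$$

The *transpose* of a region is obtained by exchanging $x$ and $y$. An *ExpressivE region* is the intersection of a MuRE region with the transpose of a MuRE region.

As in Charpenay and Schockaert (2025), entities range over a product of non-degenerate closed bounded intervals. An affine change of variable in each coordinate preserves both types of regions. We therefore fix the domain $Z=[0,1]^n$ and identify each region with its intersection with $[0,1]^2$.

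**Definition 1** (Relation embedding)**.** *An $n$-dimensional relation embedding $\tau$ assigns regions $\tau_1(r),\dots,\tau_n(r)$ to each $r\in\mathcal{R}$. We let $\tau_i(r^{-1})$ be the transpose of $\tau_i(r)$.*

A *path for $b_1\dots b_k$ in coordinate $i$* is a sequence $z_0,\dots,z_k\in[0,1]$ with $(z_{j-1},z_j)\in\tau_i(b_j)$ for all $j$.

**Definition 2** (Capturing rules)**.** *The embedding $\tau$ captures $w\subseteq a$ if, whenever $\mathbf{e}_0,\dots,\mathbf{e}_k\in Z$ form a path for $w$ in every coordinate, $\mathbf{e}_0,\mathbf{e}_k$ form a path for $a$ in every coordinate. It captures $\mathcal{K}$ exactly if it captures the closed path rules entailed by $\mathcal{K}$ and no others.*

## 4 Expressivity Results

We first describe the rule bases that we cover.

**Definition 3.** *A word is* read-once *if no relation occurs in it twice, regardless of direction. A rule base is* read-once *if all words in all sets $L_a$ are read-once.*

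Without inverses, this is the hypothesis of Charpenay and Schockaert (2025). They also ask that the head of a non-trivial entailed rule does not occur in its body, but this follows by substituting the rule into itself.

**Definition 4.** *A relation $r$ is* two-way in *a relation $s$ if $r,r^{-1}\in U_s$. A rule base is* unnested *if there are no relations $r,t,s$, not necessarily distinct, such that $r$ is two-way in $t$ and $t$ is two-way in $s$.*

Every rule base without inverses is unnested. If the bodies in $\mathcal{K}$ are read-once and no head occurs in a body, then $\mathcal{K}$ is read-once and unnested, however inverses are used. This covers the example from the introduction. A symmetric relation is two-way in itself, so it is excluded.

We measure a read-once rule base by the total length of the bodies of its consequences:

$$N=\sum_{s\in\mathcal{R}}N_s \qquad\qquad N_s=\sum_{v\in L_s}|v|$$

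The trivial rules $s\subseteq s$ give $N\ge m$. We measure numerical precision as follows.

**Definition 5** (Stability)**.** *An embedding captures $\mathcal{K}$ $\varepsilon$-stably if it captures $\mathcal{K}$ exactly, and still does so after any change of at most $\varepsilon$ to each parameter $u^-,u^+,\lambda$ that leaves equivalent letters with equal regions.*

The proviso is needed because an equivalence is modelled by equal regions. We can now state our main result.

**Proposition 1.** *Let $\mathcal{K}$ be read-once and unnested. There is a MuRE embedding of dimension at most $3N+2m\le 5N$ that captures $\mathcal{K}$ $\varepsilon$-stably, where $1/\varepsilon$ is bounded by a fixed polynomial in $m$. In the same dimension, $\mathcal{K}$ can be captured exactly with rational parameters of $O(\log m)$ bits.*

For instance, if no head occurs in a body, the dimension is linear in $m$ plus the length of $\mathcal{K}$. If all entailed rules have bounded length, it is polynomial in $m$.

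The proof, in Appendix A, mostly uses bands that are very close to the diagonal. Composition can then be tracked by three integers per letter. Two of them record the first-order displacement at the two ends of $[0,1]$, and they are additive. The third is a second-order term that depends on the order of the letters. One coordinate can then exclude all unwanted bodies that contain some letters and avoid some relations, up to their order, or all unwanted orderings with a given prefix. A decision tree shows that $O(N)$ such coordinates are enough.

The construction bounds each relation by one line for each direction. The nesting condition is only used to make these lines parallel, so ExpressivE does not need it.

**Proposition 2.** *Let $\mathcal{K}$ be read-once. There is an ExpressivE embedding of dimension at most $3N+2m$ that captures $\mathcal{K}$ $\varepsilon$-stably, with $\varepsilon$ as in Proposition 1.*

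## 5 Negative Results

We now show that neither hypothesis of Proposition 1 can be removed, and that its dimension is close to optimal. The proofs are in Appendix B.

Charpenay and Schockaert (2025) observed that MuRE has difficulty combining symmetry with transitivity. Symmetry already causes a problem for read-once rule bases.

**Proposition 3.** *There is a read-once rule base over eight relations that no MuRE embedding captures exactly.*

Together with Proposition 2, this shows that ExpressivE regions capture strictly more rule bases than MuRE regions on bounded domains. Repeated relations, in contrast, defeat MuRE, ExpressivE and octagons alike.

**Proposition 4.** *There is a non-recursive rule base $\mathcal{K}$ without inverses such that each rule of $\mathcal{K}$ mentions pairwise distinct relations, no relation occurs more than twice in an entailed rule, and no relation embedding with convex regions $\tau_i(r)$ captures $\mathcal{K}$ exactly.*

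Finally, the dependence on $N$ is nearly tight, and $N$ cannot be replaced by a polynomial in the length of $\mathcal{K}$.

**Proposition 5.** *Among the read-once rule bases without inverses:*

1. *there are rule bases with arbitrarily large $N$ for which every exact MuRE embedding has dimension $\Omega(N/\log^3N)$;*
2. *for each $k$, there is a rule base with $8k$ rules of body length three for which every exact MuRE embedding has dimension $2^{\Omega(k)}$.*

## 6 Conclusions

The expressivity of MuRE does not depend on having $(m+1)^m$ coordinates or exponentially small constants. A dimension that is linear in the deductive closure is sufficient, and nearly necessary in the worst case, and logarithmically many bits per parameter are enough. MuRE also handles inverse relations, as long as their two-way use is not nested. Without this condition, the second band of ExpressivE provably adds expressive power.

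## Limitations

Our conditions are sufficient, and they cannot be dropped, but they do not characterize the rule bases that MuRE captures. For instance, a single symmetry rule is easy to capture. A factor of $\log^3 N$ remains between our upper and lower bounds.

We have not optimized the polynomial that bounds $1/\varepsilon$, and its degree is large, so the gain in precision is asymptotic. We have run no experiments and do not claim that training finds these embeddings. Finally, our results concern closed path rules only. They do not cover intersection rules, or the problem of fitting a given KG at the same time.

## References

Ralph Abboud, İsmail İlkan Ceylan, Thomas Lukasiewicz, and Tommaso Salvatori. 2020. BoxE: A box embedding model for knowledge base completion. In *NeurIPS*.

Ivana Balazevic, Carl Allen, and Timothy M. Hospedales. 2019. Multi-relational Poincaré graph embeddings. In *NeurIPS*.

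Camille Bourgaux, Ricardo Guimarães, Raoul Koudijs, Victor Lacerda, and Ana Ozaki. 2024. Knowledge base embeddings: Semantics and theoretical properties. In *KR*.

Victor Charpenay and Steven Schockaert. 2024. Capturing knowledge graphs and rules with octagon embeddings. In *IJCAI*.

Victor Charpenay and Steven Schockaert. 2025. Less is MuRE: Revisiting shallow knowledge graph embeddings. In *EMNLP*.

Paul Erdős and George Szekeres. 1935. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470.

Jacob Fox, János Pach, and Andrew Suk. 2016. A polynomial regularity lemma for semi-algebraic hypergraphs and its applications in geometry and property testing. *SIAM Journal on Computing*, 45(6). arXiv:1502.01730.

Víctor Gutiérrez-Basulto and Steven Schockaert. 2018. From knowledge graph embedding to ontology embedding? An analysis of the compatibility between vector space representations and rules. In *KR*.

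Eyal Kushilevitz and Noam Nisan. 1997. *Communication Complexity*. Cambridge University Press.

Jiří Matoušek. 2002. *Lectures on Discrete Geometry*. Springer.

Aleksandar Pavlovic and Emanuel Sallinger. 2023. ExpressivE: A spatio-functional embedding for knowledge graph completion. In *ICLR*.

Aleksandar Pavlovic, Emanuel Sallinger, and Steven Schockaert. 2025. Faithful differentiable reasoning with reshuffled region-based embeddings. In *KR*.

Hugh E. Warren. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178.

## A Proof of Expressivity Results

Throughout this appendix, $\mathcal{K}$ is read-once.

### A.1 Structure of Read-Once Rule Bases

Entailment is closed under substitution: if $b_1\dots b_k\in L_a$ and $v_i\in L_{b_i}$ for all $i$, then $v_1\dots v_k\in L_a$. In particular, $b\in U_a$ implies $U_b\subseteq U_a$.

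Let $\mathrm{supp}(a)$ be the set of relations that occur in $L_a$ in either direction, and let $g(a)=|\mathrm{supp}(a)|$. Then $\mathrm{supp}(a)=\mathrm{supp}(a^{-1})$ and $1\le g(a)\le m$. We call $v\in L_a$ *strict* unless it is a single letter equivalent to $a$.

**Lemma 1.** *Let $v=b_1\dots b_k\in L_a$. The sets $\mathrm{supp}(b_i)$ are pairwise disjoint subsets of $\mathrm{supp}(a)$. If $v$ is strict, then $\sum_i g(b_i)<g(a)$.*

*Proof.* The inclusions follow by substitution. If two supports shared a relation, substitution would give a word in $L_a$ that is not read-once.

Suppose that $\sum_i g(b_i)=g(a)$. Then the relation of $a$ lies in some $\mathrm{supp}(b_i)$. Substituting for $b_i$ gives a word $v'\in L_a$ that contains $a$ or $a^{-1}$. Substituting $v'$ or its inverse for this letter repeats every other relation of $v'$, so $v'$ is a single letter. Thus $k=1$, and $L_{b_1}$ contains $a$ or $a^{-1}$.

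In the first case, $b_1$ is equivalent to $a$. In the second case, $a^{-1}\subseteq b_1\subseteq a$ is entailed. Hence so is $a\subseteq a^{-1}$, and $b_1$ is again equivalent to $a$. □

### A.2 From Labellings to Regions

Each coordinate will be specified by a *labelling*. This consists of integers $\alpha_a,\beta_a,\zeta_a$ for all $a\in\Sigma$, and sets $C\subseteq U\subseteq\Sigma$. The letters in $C$ are called *corner letters*. We put $\sigma_a=\beta_a-\alpha_a$. For a word $v=b_1\dots b_k$, we define $\alpha_v$, $\beta_v$ and $\sigma_v$ by summing over its letters, and we define

$$\zeta_v=\sum_i\zeta_{b_i}+\sum_{i<j}\sigma_{b_i}\alpha_{b_j}$$

Pairs of integers are compared lexicographically. A labelling is *valid* if the following conditions hold for every letter $a$.

- **(V1)** The labels of $a$ and its membership of $C$ depend only on $L_a$. Moreover, $\beta_a\ge1$, and $a\in U$ implies $U_a\subseteq U$.
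- **(V2)** If $v\in L_a$ is strict, then $\beta_v<\beta_a$ and $(\alpha_v,\zeta_v)<(\alpha_a,\zeta_a)$.
- **(V3)** If $a\in C$, then $a^{-1}\in C$, every word in $L_a$ contains a corner letter, and $\beta_b=\beta_{b^{-1}}$ for all $b\in U_a$.

Let $B\ge m+1$ bound all $|\alpha_a|,|\beta_a|,|\sigma_a|,|\zeta_a|$. Let $\delta=\kappa B^{-6}$, where $\kappa>0$ is a sufficiently small absolute constant. We define increasing affine maps

$$f_a(y)=e^{\delta\sigma_a}\,y+\delta\alpha_a+\delta^2\zeta_a$$

The region $X_a\subseteq[0,1]^2$ is defined as follows.

- For $a\in C$, it is given by $x+y\ge 2-\delta\beta_a$.
- For $a\notin C$, we impose $x\le f_a(y)$ if $a\in U$, and we impose $y\le f_{a^{-1}}(x)$ if $a^{-1}\in U$.

For a valid labelling, $X_{a^{-1}}$ is the transpose of $X_a$, and equivalent letters have equal regions. Each $X_a$ is an ExpressivE region, where unused bounds in (1) are set to $\pm10$ and unused slopes to $1$. All $X_a$ are MuRE regions if the labelling is *parallel*, by which we mean that $\sigma_{a^{-1}}=-\sigma_a$ whenever $a,a^{-1}\in U\setminus C$.

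Let $X_a^+$ and $X_a^-$ be the regions obtained by relaxing and by tightening each of the above inequalities by $\delta^3$. Correspondingly, let $f_a^\pm=f_a\pm\delta^3$ and $f_v^\pm=f_{b_1}^\pm\circ\dots\circ f_{b_k}^\pm$.

**Lemma 2.** *For every word $v$ of length at most $m$:*

$$|f_v^\pm(0)-\delta\alpha_v-\delta^2\zeta_v|\le\delta^2/10 \tag{2}$$

$$|f_v^\pm(y)-y-\delta\alpha_v|\le\delta/10 \quad\text{if } |y|\le2\delta B^2 \tag{3}$$

$$|f_v^\pm(y)-y-\delta\beta_v|\le\delta/10 \quad\text{if } |1-y|\le2\delta B^2 \tag{4}$$

*In particular, for two such words, $(\alpha_v,\zeta_v)<(\alpha_w,\zeta_w)$ implies $f_v^+(0)<f_w^-(0)$.*

*Proof.* We have

$$f_v^\pm(y)=e^{\delta\sigma_v}y+\sum_{j}e^{\delta(\sigma_{b_1}+\dots+\sigma_{b_{j-1}})}\,(\delta\alpha_{b_j}+\delta^2\zeta_{b_j}\pm\delta^3)$$

Each exponent $t$ satisfies $|t|\le\delta B^2\le1$, so $e^t=1+t+O(\delta^2B^4)$, with an absolute implied constant. It follows that $f_v^\pm(0)=\delta\alpha_v+\delta^2\zeta_v+O(\delta^3B^6)$, which gives (2) for small $\kappa$.

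The slope of $f_v^\pm$ is $1+\delta\sigma_v+O(\delta^2B^4)$, where $|\sigma_v|\le B^2$. Also $|\zeta_v|\le2B^4$. The left-hand sides of (3) and (4) are therefore $O(\delta^2B^4)$, as required. The last claim follows from (3) if $\alpha_v<\alpha_w$, and from (2) otherwise. □

By (4) and $\beta_a\ge1$, every region $X_a^-$ of a valid labelling contains $(1,1)$.

**Lemma 3.** *Consider a valid labelling, and let $v=b_1\dots b_k\in L_a$ be strict. If $(z_{i-1},z_i)\in X_{b_i}^+$ for all $i$, then $(z_0,z_k)\in X_a^-$.*

*Proof.* First let $a\notin C$. It suffices to show that $z_0\le f_a^-(z_k)$ when $a\in U$, since the other constraint follows by considering $v^{-1}\in L_{a^{-1}}$. By (V1), all $b_i$ are then in $U$.

If $v$ has no corner letter, monotonicity gives $z_0\le f_v^+(z_k)$. By (V2) and Lemma 2, we have $f_v^+<f_a^-$ at $0$ and at $1$. As both maps are affine, this holds on all of $[0,1]$.

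Otherwise, let $b_j$ be the last corner letter, so that $1-z_j\le\delta\beta_{b_j}+\delta^3$. Let $v'=b_{j+1}\dots b_k$. If this is empty, take $f^+_{v'}$ to be the identity and $\beta_{v'}=0$. For $y=z_j-\delta\beta_{v'}-\delta/5$, (4) gives $f_{v'}^+(y)<z_j\le f_{v'}^+(z_k)$. Hence $z_k>y$, that is,

$$1-z_k<(1-z_j)+\delta\beta_{v'}+\delta/5 \tag{5}$$

The right-hand side is at most $\delta\beta_v+\delta/4\le\delta\beta_a-3\delta/4$. Using (4) again, we get $f_a^-(z_k)>1\ge z_0$.

Now let $a\in C$. By (V1) and (V3), all letters of $v$ and their inverses are in $U$, and $v$ has a first corner letter $b_i$ and a last one $b_j$. We have (5) as before. Applying it to the reversed path, and using $\beta_b=\beta_{b^{-1}}$, we also have

$$1-z_0<(1-z_{i-1})+\delta\beta_{b_1\dots b_{i-1}}+\delta/5$$

The corner constraints give $(1-z_{i-1})+(1-z_j)\le\delta\beta_{b_i\dots b_j}+2\delta^3$, both when $i=j$ and when $i<j$. Adding up, we obtain

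$$2-z_0-z_k<\delta\beta_v+2\delta/5+2\delta^3<\delta\beta_a-\delta^3$$

as required. □

A labelling *refutes* the rule $b_1\dots b_k\subseteq s$ if there are $z_0,\dots,z_k$ with $(z_{i-1},z_i)\in X_{b_i}^-$ for all $i$ and $(z_0,z_k)\notin X_s^+$.

**Lemma 4.** *Consider a valid labelling with $s\in U$. Let $w$ be a read-once word over $U\setminus C$ whose letters $b$ all satisfy $\alpha_b>0$ and $\alpha_{b^{-1}}>0$. If $(\alpha_w,\zeta_w)>(\alpha_s,\zeta_s)$, then the labelling refutes $w\subseteq s$.*

*Proof.* Let $w=b_1\dots b_k$. Put $z_k=0$ and $z_{i-1}=f_{b_i}^-(z_i)$. By (3), applied to the suffixes of $w$, all $z_i$ lie in $[0,2\delta B^2]$. By (3) for single letters, $z_i<z_{i-1}<f^-_{b_i^{-1}}(z_{i-1})$. Thus $(z_{i-1},z_i)\in X_{b_i}^-$.

If $s\notin C$, Lemma 2 gives $z_0=f_w^-(0)>f_s^+(0)$. If $s\in C$, the point $(z_0,0)$ is too far from $(1,1)$ to lie in $X_s^+$. □

### A.3 Counting Coordinates

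For $\Omega\subseteq\Sigma$, let $\omega(v)$ be the number of positions of $v$ that hold a letter of $\Omega$. Let $\omega^*(a)=\max_{v\in L_a}\omega(v)$.

**Lemma 5.** *The labelling with $U=\Sigma$, $C=\emptyset$, $\alpha_a=\beta_a=m\,\omega^*(a)+g(a)$ and $\zeta_a=0$ is valid and parallel. It refutes every rule $w\subseteq s$ with $\omega(w)>\omega^*(s)$, whatever the length of $w$.*

*Proof.* If $b_1\dots b_k\in L_a$, substitution gives $\sum_i\omega^*(b_i)\le\omega^*(a)$. Validity then follows from Lemma 1, and all $\sigma_a$ are $0$. The region $X_a$ is given by $-\delta\alpha_{a^{-1}}\le x-y\le\delta\alpha_a$.

Let $w$ have length $k$, and choose $\omega^*(s)+1$ of its positions that hold a letter of $\Omega$. These letters have $\alpha\ge m+1$. Put $z_k=0$. Let $z_{i-1}-z_i$ be $\delta(m+\frac12)$ at the chosen positions and $0$ elsewhere. This is a path through the regions $X^-$, since $z_0\le\delta(m+1)^2\le1$. It satisfies $z_0-z_k\ge\delta(\alpha_s+\frac12)$. □

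### A.4 Matching Coordinates

We fix the following data:

- a relation $s$;
- a set $P$ of letters with pairwise distinct relations;
- a set $F$ of relations, none of which occurs in $P$;
- integer weights $c:P\to\{0,\dots,2m^4\}$.

For $P'\subseteq P$, a word *matches* $(P',F)$ if it contains every letter of $P'$ and no relation of $F$. An *ordering* of $P'$ is a word that consists of the letters of $P'$, each used once. We write $c(P')$ for the total weight of $P'$. The *score* of an ordering is

$$\varphi_c(b_1\dots b_k)=\sum_i(k-i)\,c(b_i)$$

Let $P_a$ be the set of letters of $P$ whose relation is in $\mathrm{supp}(a)$, and let $p_a=|P_a|$. Note that $P_a=P_{a^{-1}}$ and $p_a\le g(a)$. We call $a$ *aligned* if $P_a\subseteq U_a$. An aligned letter $a$ is:

- *loose* if some word in $L_a$ of length greater than $p_a$ matches $(P_a,F)$;
- *tight* if it is not loose and $L_a$ contains an ordering of $P_a$;
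- *blocked* otherwise, that is, if no word in $L_a$ matches $(P_a,F)$.

For a tight letter $a$, let $\varphi^*(a)$ be the largest score of an ordering of $P_a$ in $L_a$.

Let $D=4m^7$, $H=(m+2)D$ and $Q=(m+1)H$. We put $\alpha_a=Qp_a+\hat\alpha_a$ and $\beta_a=Qp_a+\hat\beta_a$, with the following values.

| Type of $a$ | $\hat\alpha_a$ | $\hat\beta_a$ | $\zeta_a$ |
|---|---|---|---|
| loose | $g(a)$ | $m^2c(P_a)+g(a)$ | $0$ |
| tight | $0$ | $m^2c(P_a)+g(a)$ | $Q\,(m^2\varphi^*(a)+g(a)^2)$ |
| blocked | $g(a)-m-1$ | $m^2c(P_a)+g(a)$ | $0$ |
| not aligned | $H\,(g(a)-m-1)$ | $\hat\alpha_a+\sigma_a$ | $0$ |

In the last row, we take $\sigma_a=-\sigma_{a^{-1}}$ if $a^{-1}$ is aligned, and $\sigma_a=0$ otherwise. Finally, we let $U=U_s$, and we let $C$ be the set of blocked letters $a$ with $p_a=0$ and $a,a^{-1}\in U$. We call this labelling $\Lambda(s,P,F,c)$. All its labels are $O(m^{17})$.

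For aligned $a$, each of $|\hat\alpha_a|,|\hat\beta_a|,|\sigma_a|$ is at most $D$. For the other letters, $\hat\alpha_a$ and $\hat\beta_a$ are thus within $D$ of $H(g(a)-m-1)$. Writing $\xi$ for either $\alpha$ or $\beta$, every letter satisfies

$$-Q+mD\;<\;H(g(a)-m-1)-D\;\le\;\hat\xi_a\;\le\;D \tag{6}$$

In particular, $\alpha_a$ and $\beta_a$ are positive when $p_a\ge1$. When $p_a=0$, the letters $a$ and $a^{-1}$ are both loose or both blocked, and $\beta_a=\beta_{a^{-1}}=g(a)$.

**Lemma 6.** *The labelling $\Lambda(s,P,F,c)$ is valid.*

*Proof.* Condition (V1) follows from the definitions and the preceding remarks.

For (V3), let $a\in C$. Then $a^{-1}\in C$, and every $b\in U_a$ has $p_b=0$ and $b,b^{-1}\in U$. If all letters of some $v\in L_a$ were loose, then $a$ would be loose by substitution. So one of them is in $C$.

For (V2), let $v=b_1\dots b_k\in L_a$ be strict, and write $\hat\xi_v=\sum_i\hat\xi_{b_i}$. By Lemma 1, the sets $P_{b_i}$ are disjoint subsets of $P_a$, and $\sum_i g(b_i)<g(a)$. We distinguish three cases.

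*Case 1: the sets $P_{b_i}$ do not cover $P_a$.* By (6), $\xi_v\le Qp_a-Q+mD<\xi_a$ for both choices of $\xi$.

*Case 2: they cover $P_a$, and some $b_j$ is not aligned.* Since $g(b_j)\le g(a)-1$ and $H>(m+1)D$, we find

$$\hat\xi_v\le H(g(b_j)-m-1)+mD<H(g(a)-m-1)-D\le\hat\xi_a$$

*Case 3: they cover $P_a$, and all $b_i$ are aligned.* Then $a$ is aligned, and $\hat\beta_v=m^2c(P_a)+\sum_i g(b_i)<\hat\beta_a$.

If some $b_i$ is blocked, then $\hat\alpha_v\le\sum_i g(b_i)-m-1<g(a)-m-1\le\hat\alpha_a$.

If no $b_i$ is blocked, substitution shows that $a$ is not blocked, and that $a$ is loose if some $b_i$ is loose. When $a$ is loose, $\hat\alpha_v\le\sum_i g(b_i)<\hat\alpha_a$.

This leaves the situation where $a$ and all $b_i$ are tight, so that $\alpha_v=\alpha_a$. Concatenating optimal orderings from the sets $L_{b_i}$ gives an ordering of $P_a$ in $L_a$. Its score is

$$\sum_i\varphi^*(b_i)+\sum_{i<j}c(P_{b_i})\,p_{b_j}\le\varphi^*(a)$$

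Tight letters have $\sigma_b=m^2c(P_b)+g(b)$ and $\alpha_b=Qp_b$. Therefore

$$\frac{\zeta_v}{Q}\le m^2\varphi^*(a)+\sum_i g(b_i)^2+\sum_{i<j}g(b_i)\,p_{b_j}\le m^2\varphi^*(a)+\Big(\sum_i g(b_i)\Big)^2<\frac{\zeta_a}{Q}$$

which completes the proof. □

**Lemma 7.** *If $\mathcal{K}$ is unnested, then $\Lambda(s,P,F,c)$ is parallel.*

*Proof.* Let $a,a^{-1}\in U_s\setminus C$. If $p_a=0$, both letters are loose and $\sigma_a=\sigma_{a^{-1}}=0$.

Otherwise, take $b\in P_a$. If $a$ and $a^{-1}$ were both aligned, we would have $b\in U_a\cap U_{a^{-1}}$, and hence $b,b^{-1}\in U_a$. The relation of $b$ would then be two-way in the relation of $a$, which is two-way in $s$. So at most one of $a$ and $a^{-1}$ is aligned, and $\sigma_{a^{-1}}=-\sigma_a$ holds by definition. □

**Lemma 8.** *Suppose that every word in $L_s$ that matches $(P,F)$ is an ordering of $P$. Let $w$ be a read-once word over $U_s$ that matches $(P,F)$. Then $\Lambda(s,P,F,c)$ refutes $w\subseteq s$, except possibly when $w$ is an ordering of $P$ and $\varphi_c(w)\le\varphi_c(v)$ for some ordering $v\in L_s$ of $P$.*

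*Proof.* We check the conditions of Lemma 4. Let $b$ be a letter of $w$.

If $p_b=0$, the word $b\in L_b$ shows that $b$ is loose, and hence so is $b^{-1}$. If $p_b\ge1$, we use (6). In both cases, $b\notin C$ and $\alpha_b,\alpha_{b^{-1}}>0$.

Suppose moreover that $b\in P$. If $p_b\ge2$, then $\alpha_b>Q$ by (6). Otherwise $P_b=\{b\}$, so $b$ is tight or loose, and $\alpha_b\ge Q$. It follows that $\alpha_w\ge Q|P|$. Equality requires that $w$ is an ordering of $P$ whose letters $b$ are all tight with $P_b=\{b\}$.

If $P_s\ne P$, then $\alpha_s<Q|P|$ by (6). If $P_s=P$, then $s$ is not loose, by assumption. Thus $\alpha_s\le Q|P|$, and equality requires that $s$ is tight with $P_s=P$.

We are done unless both equalities hold. In that case, outside the stated exception, we have $\varphi_c(w)\ge\varphi^*(s)+1$. The letters of $w$ satisfy $\zeta_b>0$, $\sigma_b>m^2c(b)$ and $\alpha_b=Q$. Hence

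$$\zeta_w>Qm^2\varphi_c(w)\ge Q\,(m^2\varphi^*(s)+m^2)\ge\zeta_s$$

and Lemma 4 applies. □

### A.5 Proof of Propositions 1 and 2

We first bound the number of weight functions that are needed to exclude unwanted orderings.

**Lemma 9.** *Let $|P|=k$ with $2\le k\le m$, and let $W$ be a non-empty set of orderings of $P$. There is a set of at most $k|W|$ functions $c:P\to\{0,\dots,2m^4\}$ such that, for every ordering $w\notin W$, one of them satisfies $\varphi_c(w)>\max_{v\in W}\varphi_c(v)$.*

*Proof.* For a possibly empty prefix $u$ of an ordering, let $c_u$ give weight $k+1-i$ to the $i$th letter of $u$, and weight $0$ to the other letters. By the rearrangement inequality, $\varphi_{c_u}$ is maximal exactly on the orderings that begin with $u$.

Consider the tree of prefixes of words in $W$. It has at most $|W|-1$ *branching* nodes, meaning nodes with at least two children. Call a node a *start* if it is the root or a child of a branching node. There are at most $2|W|-1$ starts. For a start $u$, let $\bar u$ be the longest common prefix of the words in $W$ that begin with $u$. We use the following functions:

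1. $m^3c_u+k-c_{\bar u}$, for each start $u$;
2. $c_{ub}$, for each branching node $u$ and each letter $b\in P$ not in $u$ such that $ub$ is not in the tree.

Their number is at most $2|W|-1+(k-2)(|W|-1)\le k|W|$.

Let $w\notin W$ be an ordering, and let $u$ be the longest start that is a prefix of $w$.

Suppose that $w$ does not begin with $\bar u$. We use the first function for $u$. The term $k-c_{\bar u}$ contributes a score in $[0,m^3)$, so $w$ beats every ordering that does not begin with $u$. The remaining words in $W$ begin with $\bar u$. They tie with $w$ on $c_u$ and lose on $k-c_{\bar u}$.

Suppose that $w$ begins with $\bar u$. As $w\notin W$, the node $\bar u$ is not a leaf, so it is branching. Let $b$ be the next letter of $w$. By the choice of $u$, the prefix $\bar ub$ is not in the tree. Thus $w$ beats all words in $W$ under $c_{\bar ub}$. □

**Choosing the coordinates** We apply Lemma 5 with $\Omega=\{r,r^{-1}\}$ for each relation $r$, and with $\Omega=\Sigma\setminus U_s$ for each relation $s$. These $2m$ labellings refute every rule $w\subseteq s$ in which $w$ is not a read-once word over $U_s$.

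For each relation $s$, we next build a tree of pairs $(P,F)$, with root $(\emptyset,\emptyset)$. Let $W(P,F)$ be the set of words in $L_s$ that match $(P,F)$. Suppose that some $v\in W(P,F)$ has a letter outside $P$, and let $r$ be its relation. Then $r\notin F$, and $r$ does not occur in $P$ because $v$ is read-once. We choose one such pair $(v,r)$ and give the node three children:

$$(P\cup\{r\},F)\qquad(P\cup\{r^{-1}\},F)\qquad(P,F\cup\{r\})$$

If there is no such $v$, the node is a leaf.

The nodes that a given read-once word matches form a branch from the root to a leaf, and no relation is chosen twice on a branch. Each pair $(v,r)$ is therefore chosen at most once. Hence there are at most $N_s$ internal nodes and at most $2N_s+1$ leaves. Every leaf satisfies the hypothesis of Lemma 8.

For each leaf, we include $\Lambda(s,P,F,0)$. If $|P|\ge2$ and $W(P,F)\ne\emptyset$, we also include $\Lambda(s,P,F,c)$ for each function $c$ that Lemma 9 provides for $W(P,F)$. The sets $W(P,F)$ of the leaves partition $L_s$, and the leaf of the word $s$ has $|P|=1$. So there are at most $N_s-1$ labellings of the second kind. In total, we have used at most $2m+\sum_s3N_s=3N+2m$ labellings.

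Let $w\notin L_s$ be a read-once word over $U_s$, and let $(P,F)$ be its leaf. By Lemma 8, $\Lambda(s,P,F,0)$ refutes $w\subseteq s$ unless $w$ is an ordering of $P$ and $W(P,F)\neq\emptyset$. In that case $|P|\ge2$, since $w\notin W(P,F)$, and Lemmas 8 and 9 provide a refuting labelling. Every rule that is not entailed is thus refuted.

**Exactness** We use one coordinate for each labelling, with a common bound $B=O(m^{17})$. Consider any embedding in which the region of each letter $a$ lies between $X_a^-$ and $X_a^+$ in every coordinate, and in which equivalent letters have equal regions.

By Lemma 3, it captures $v\subseteq a$ for every strict $v\in L_a$. The other entailed rules hold because the regions are equal. For a rule that is not entailed, take a refuting path in one coordinate and the constant path $1,\dots,1$ in all others. This shows that the rule is not captured. The embedding therefore captures $\mathcal{K}$ exactly.

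This applies in particular to the regions $X_a$ themselves. They are ExpressivE regions, and by Lemmas 5 and 7 they are MuRE regions when $\mathcal{K}$ is unnested.

**Stability** Let $\varepsilon=\delta^3/4$, so that $1/\varepsilon$ is polynomial in $m$. Changing the parameters of (1) by at most $\varepsilon$ changes each inequality by at most $2\varepsilon$ on $[0,1]^2$. All our slopes have absolute value in $[\frac12,2]$. In the form used to define $X_a$, each inequality thus changes by at most $4\varepsilon=\delta^3$, and the unused bounds remain inactive. The perturbed regions lie between $X_a^-$ and $X_a^+$, which proves stability.

For the last claim of Proposition 1, choose one relation from each class of relations that are equivalent up to inversion. Round its parameters to multiples of $1/\lceil1/\varepsilon\rceil$, and give the other members of the class the resulting region or its transpose. This is consistent, because an unnested rule base has no symmetric relation. The regions again lie between $X_a^-$ and $X_a^+$, and all parameters are rationals of $O(\log m)$ bits. □

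## B Proof of Negative Results

A rule $w\subseteq s$ *holds in a coordinate* if the endpoints of every path for $w$ in that coordinate lie in the region of $s$.

Each rule base below has two relations $r,r'$ with $L_r\cap L_{r'}=\emptyset$, so every word is the body of some rule that is not entailed. In an exact embedding, every word must then have a path in every coordinate, as otherwise that rule would be captured vacuously. Paths in different coordinates can be combined freely. Hence an exact embedding captures a rule iff the rule holds in every coordinate.

### B.1 Proof of Proposition 3

The relations are $a_1,\dots,a_7$ and $s$. The rule base contains $a_i^{-1}\subseteq a_i$ for all $i$, and five rules with head $s$. The bodies of these rules, written as sequences of indices, are

$$2134567\qquad1234576\qquad1243567\qquad1235467\qquad1254367$$

This rule base is read-once and does not entail $a_1\dots a_7\subseteq s$. Suppose that a MuRE embedding captures it exactly. We fix a coordinate and show that $a_1\dots a_7\subseteq s$ holds in it, which gives a contradiction.

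**Shape of the regions** The region of each $a_i$ is non-empty and equal to its transpose. We claim that it is a *difference region* $|x-y|\le d_i$, or a *sum region* $x+y\in S_i$ for a closed interval $S_i\subseteq[0,2]$.

The full square is a difference region. A single point must be $(0,0)$ or $(1,1)$, which are sum regions. Any other region is a segment on a boundary line of its band, or has an edge that passes through the interior of the square. The transpose of this segment or edge also lies on a boundary line of the band. As the boundary lines are parallel, this forces $\lambda=\pm1$, and the claim follows.

If two intervals $S_i$ and $S_j$ were disjoint, every path for $a_ia_j$ would move at least a fixed distance in a fixed direction. A high power of $a_ia_j$ would then have no path. The intervals therefore intersect pairwise, and so they share a point $2p$ with $p\in[0,1]$.

We translate $p$ to $0$ and reflect if necessary, which preserves both kinds of regions. The domain becomes $[-A,A']$ with $0\le A\le A'$, and every $S_i$ contains $0$. Let $J=[-A,A]$.

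**Moving the path into $J$** Let $z_0,\dots,z_7$ be a path for $a_1\dots a_7$. Difference regions commute under composition. If $a_1$ and $a_2$ both have difference regions, the first rule therefore puts $(z_0,z_7)$ in the region of $s$. If $a_6$ and $a_7$ do, the second rule applies.

Otherwise, choose $i\le2$ and $j\ge6$ such that $a_i$ and $a_j$ have sum regions. Replace $z_l$ by $\min(z_l,A)$ for $i\le l<j$. This preserves the difference constraints, as each has both or neither of its endpoints in this range. It also preserves the sum constraints, since lowering one endpoint to $A$ decreases the sum but keeps it non-negative. We may thus assume that $z_2,\dots,z_5\in J$.

**Reordering the middle letters** Each region has the form $y-\theta_ix\in S_i$ with $0\in S_i$. For a sum region, $\theta_i=-1$. For a difference region, $\theta_i=1$ and $S_i=[-d_i,d_i]$.

Two points $x,y\in J$ are joined by a path for $a_3a_4a_5$ inside $J$ iff

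$$y-\theta_3\theta_4\theta_5\,x\in\theta_4\theta_5S_3+\theta_5S_4+S_5 \tag{7}$$

To see this, multiply the four points of a path by $\theta_3\theta_4\theta_5$, $\theta_4\theta_5$, $\theta_5$ and $1$, which preserves $J$. The constraints then say that the successive differences lie in the three intervals in (7). These intervals contain $0$, so any element of their sum splits into three differences of the same sign. The resulting sequence is monotone and thus stays in $J$. The analogous statement holds for every order of the three letters.

Condition (7) is unchanged when a letter with a difference region is swapped with a neighbour. If all three letters have sum regions, it is unchanged when $a_3$ and $a_5$ are swapped. So $z_2$ and $z_5$ are joined by a path for $a_4a_3a_5$, $a_3a_5a_4$ or $a_5a_4a_3$. One of the last three rules then puts $(z_0,z_7)$ in the region of $s$. □

### B.2 Proof of Proposition 4

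The relations are $a_1,\dots,a_5$, $s$, and $t_{ijk}$ for $1\le i<j<k\le5$. For each such triple, $\mathcal{K}$ contains

$$a_1\dots a_i\subseteq t_{ijk}\qquad\quad a_1\dots a_k\subseteq t_{ijk}\qquad\quad t_{ijk}\,a_{j+1}\dots a_5\subseteq s$$

The only other non-trivial consequences have head $s$ and body $a_1\dots a_i\,a_{j+1}\dots a_5$ or $a_1\dots a_k\,a_{j+1}\dots a_5$. No relation occurs more than twice in these bodies, and none of them has length five. Thus $a_1\dots a_5\subseteq s$ is not entailed.

Suppose that an embedding with convex regions captures $\mathcal{K}$ exactly, and let $z_0,\dots,z_5$ be a path for $a_1\dots a_5$ in some coordinate. Any five real numbers contain a monotone subsequence of length three (Erdős and Szekeres, 1935). So there are $1\le i<j<k\le5$ such that $z_j$ lies between $z_i$ and $z_k$.

By the first two rules, the region of $t_{ijk}$ contains $(z_0,z_i)$ and $(z_0,z_k)$. By convexity, it contains $(z_0,z_j)$. By the third rule, the region of $s$ contains $(z_0,z_5)$. Hence $a_1\dots a_5\subseteq s$ holds in every coordinate, a contradiction. □

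### B.3 Proof of Proposition 5

**First claim** We use the following form of the bound of Warren (1968), from Matoušek (2002, Theorem 6.2.1). For $T\ge q\ge2$, any $T$ real polynomials of degree at most $d$ in $q$ variables take at most $(50dT/q)^q$ sign patterns in $\{-,0,+\}^T$.

Take relations $s$ and $a_{i,0},a_{i,1}$ for $1\le i\le k$. Let $W$ be the set of the $2^k$ words $a_{1,x_1}\dots a_{k,x_k}$. For $V\subseteq W$, the rule base $\mathcal{K}_V=\{w\subseteq s\mid w\in V\}$ is read-once and has no further non-trivial consequences. It has $N\le k2^k+2k+1$.

One coordinate has $q=6k+3$ parameters. The paths for a word $w\in W$ form a polytope in $[0,1]^{k+1}$. The rule $w\subseteq s$ holds in the coordinate iff all vertices of this polytope satisfy the two inequalities of $s$. By Cramer's rule, this is determined by the signs of the minors of the augmented matrix of all $4k+4$ inequalities involved.

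Over all $w\in W$, these minors are $2^{O(k)}$ polynomials of degree at most $k+2$ in the parameters. So there are only $2^{O(k^2)}$ possibilities for the set of words $w\in W$ such that $w\subseteq s$ holds in a coordinate.

Suppose that every $\mathcal{K}_V$ has an exact embedding of dimension at most $n$. Then each of the $2^{2^k}$ sets $V$ is an intersection of $n$ such sets, so $2^{2^k}\le2^{O(nk^2)}$. Some $\mathcal{K}_V$ therefore needs dimension $\Omega(2^k/k^2)$. By Proposition 1, its value of $N$ tends to infinity with $k$. Since $N=O(k2^k)$, the dimension is $\Omega(N/\log^3N)$.

**Second claim** We use the bipartite case of Fox et al. (2016, Theorem 1.1). Let $P_1,P_2\subset\mathbb{R}^d$ be finite. Let $E\subseteq P_1\times P_2$ be defined by a Boolean combination of $t$ polynomial inequalities of degree at most $\Delta$, and suppose that $|E|\ge\rho|P_1||P_2|$. Then $E$ contains a product $P_1'\times P_2'$ with $|P_i'|\ge\rho^{K}|P_i|/K$, where $K$ depends only on $d$, $t$ and $\Delta$.

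For $1\le i\le k$ and $x,y,e\in\{0,1\}$, take the rule

$$a_{i,x}\;t_{i-1,e}\;b_{i,y}\subseteq t_{i,\,e+xy\bmod2}$$

These $8k$ rules form a read-once rule base. For $\mathbf{x},\mathbf{y}\in\mathbb{F}_2^k$, define

$$u_{\mathbf{x}}=a_{k,x_k}\dots a_{1,x_1}\,t_{0,0}\qquad\qquad v_{\mathbf{y}}=b_{1,y_1}\dots b_{k,y_k}$$

The rule $u_{\mathbf{x}}v_{\mathbf{y}}\subseteq t_{k,1}$ is entailed iff $\mathbf{x}\cdot\mathbf{y}=1$. At least half of all pairs have $\mathbf{x}\cdot\mathbf{y}=0$. An exact embedding of dimension $n$ thus has a coordinate in which this rule fails for a set $E$ of pairs of density at least $1/(2n)$. All pairs in $E$ have inner product $0$.

We claim that, in this coordinate, the endpoints of the paths for any word form a set

$$\{(x,y)\mid x\in I,\ y\in J,\ \lambda y-x\in S\}$$

where $I,J,S$ are compact intervals, possibly empty. This is true for a single relation. Now compose two such sets, with parameters $(I,J,\lambda,S)$ and $(I',J',\lambda',S')$. A pair $(x,z)$ is in the composition iff the three intervals $J\cap I'$, $\{y\mid\lambda y\in x+S\}$ and $\lambda'z-S'$ share a point, and $x\in I$, $z\in J'$. Three intervals share a point iff they intersect pairwise. This gives an interval constraint on $x$, an interval constraint on $z$, and the constraint $\lambda\lambda'z-x\in S+\lambda S'$. The claim follows by induction.

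Each $u_{\mathbf{x}}$ and each $v_{\mathbf{y}}$ is therefore described by seven real numbers. We add an eighth to make these points distinct. Membership of $E$ is expressed by a fixed first-order formula over the reals, in the two points and the three parameters of $t_{k,1}$. By quantifier elimination, the cited theorem applies with an absolute constant $K$.

Hence $E$ contains a product $Y_1\times Y_2$ with $|Y_i|\ge2^k(2n)^{-K}/K$. The sets $Y_1$ and $Y_2$ span orthogonal subspaces of $\mathbb{F}_2^k$, so $|Y_1||Y_2|\le2^k$. It follows that $K^2(2n)^{2K}\ge2^k$, and thus $n=2^{\Omega(k)}$. □
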